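# Sharp Data-Independent Convergence Rates for Information-Theoretic Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-Theoretic Metric Learning (ITML) computes a Mahalanobis metric by Bregman projections. Choi, Min and Lee proved that the iteration converges. We show that the number of projections needed for a given relative accuracy is bounded in terms of the number $m$ of constraints and the slack parameter $\gamma$ alone. The dimension, the data, the thresholds and the prior metric play no role. For $\gamma\ge1$, $m\ge2$ and small $\varepsilon$, the cyclic algorithm needs $\Theta(\gamma m^2\log(1/\varepsilon))$ sweeps in the worst case. We also determine the leading constant of its worst asymptotic rate as $\gamma m\to\infty$. A greedy order needs only $O(\gamma m\log(1/\varepsilon))$ single projections, which is optimal among all orders up to a constant factor.

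## 1 Introduction

Nearest-neighbor classification and clustering are only as good as the distance they use. It is therefore common to learn a squared Mahalanobis distance $(x-y)^TA(x-y)$ from labeled examples, as in Xing et al. [18] and Weinberger and Saul [17]. The ITML method of Davis et al. [4], which builds on Kulis et al. [8], keeps $A$ close to a prior $A_0$ in the LogDet divergence

$$D(A,B)=\operatorname{tr}(AB^{-1})-\log|AB^{-1}|-n .$$

Let $v_1,\dots,v_m\in\mathbb R^n\setminus\{0\}$ be the differences of the constrained pairs. Put $\delta_i=1$ for a similar pair and $\delta_i=-1$ for a dissimilar pair. Given $A_0\succ0$, thresholds $\xi_{0,i}>0$ and $\gamma>0$, and writing $d(x)=x-1-\log x$, the problem is

$$\min_{A\succ0,\ \xi>0}\ D(A,A_0)+\gamma\sum_{i=1}^m d(\xi_i/\xi_{0,i})\quad\text{subject to}\quad\delta_i(v_i^TAv_i-\xi_i)\le0,\quad 1\le i\le m.\tag{1}$$

The ITML algorithm is Bregman's iteration [2] applied to (1). Choi, Min and Lee [3] corrected the step size printed in [4] and proved convergence to the unique solution [3, Theorem 4], without a rate.

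More follows from the general theory of coordinate descent. Kiwiel [7] treats very general orders of the constraints. Luo and Tseng [10, 11] prove linear convergence with constants that depend on the instance, so linear convergence in that sense is not new. The explicit global linear rates in [1, 12], and in [9] for self-concordant functions, involve smoothness and convexity constants. For (1) such constants must be taken over a sublevel set, and they depend on the data. Recent work gives sharp contraction factors for each given quadratic problem [13, 19], and sublinear rates for entropic projections [14]. Iteration counts independent of conditioning are known for a different log-determinant problem, that of Lewis weights, using specially designed algorithms [6]. We know of no such bound for ITML.

The purpose of this article is to prove one for the unmodified algorithm and to show that it is sharp. Throughout,

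$$b=\frac1{1+\gamma},\qquad c=\frac{\gamma}{1+\gamma},\qquad \Gamma=2m(1+\gamma m)\log(1+\gamma),\qquad\Lambda=\frac{\gamma c}{4\sin^2(\pi/m)},$$

where $m\ge2$ whenever $\Lambda$ is used. Let $G_k$ be the dual optimality gap after $k$ projections. It dominates the LogDet divergence between the solution and the iterate. A *sweep* consists of $m$ steps that visit each constraint once. Our results are as follows.

1. **A global bound for all data** (Theorem 2). For every instance and every $t\ge2$, after $t$ sweeps
$$G_{tm}\le\Gamma\exp\left(-\frac{t-2}{1+2(1+\gamma m)\max\{1,cm\}}\right).$$

2. **The worst-case rate** (Corollary 1). For $\Lambda\ge2$ the exponent above is optimal up to an absolute constant. Moreover, the worst asymptotic factor $q^*$ per cyclic sweep satisfies
$$\frac1{1-q^*}=\Bigl(1+O\bigl((\gamma m)^{-1/2}\bigr)\Bigr)\frac{\gamma^2}{4(1+\gamma)\sin^2(\pi/m)}\qquad(\gamma m\to\infty).$$

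3. **The best order** (Theorems 4 and 6). After two sweeps, $k$ greedy projections bring the gap to at most $\Gamma e^{-k/((5+4\gamma)m)}$. Random selection has the same order of dependence on $\log(1/\varepsilon)$. For $\gamma\ge1$, no order improves this dependence by more than a constant factor.

Section 2 rewrites the Bregman iteration in dual variables. Section 3 proves the upper bounds, and Section 4 gives examples that match them. Section 5 concludes.

## 2 Bregman Iteration

The algorithm starts from $A=A_0$, $\xi=\xi_0$, $\lambda=0$. A step on constraint $i$ computes

$$p=v_i^TAv_i,\qquad\alpha=\min\{\lambda_i,\ \delta_ic\,(1/p-1/\xi_i)\}$$

and sets

$$A\leftarrow A+\frac{\delta_i\alpha}{1-\delta_i\alpha p}Av_iv_i^TA,\qquad\xi_i\leftarrow\frac{\gamma\xi_i}{\gamma+\delta_i\alpha\xi_i},\qquad\lambda_i\leftarrow\lambda_i-\alpha.\tag{2}$$

This is the corrected algorithm of [3], with the rank-one coefficient given by the Sherman–Morrison formula. Arithmetic is assumed exact.

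It is classical that (2) is coordinate descent on a dual function. We use the variables $s_i=1/\xi_i$, with initial values $s_i^0=1/\xi_{0,i}$. Let $I_i=(0,s_i^0]$ if $\delta_i=1$, and $I_i=[s_i^0,\infty)$ if $\delta_i=-1$. Define

$$P(s)=A_0^{-1}+\gamma\sum_i(s_i^0-s_i)v_iv_i^T,\qquad\Omega=\{s\in I_1\times\dots\times I_m:P(s)\succ0\}.$$

For $s\in\Omega$ put

$$A(s)=P(s)^{-1},\qquad p_i(s)=v_i^TA(s)v_i,\qquad F(s)=-\log|P(s)|-\gamma\sum_i\log s_i .$$

Then $\partial_iF=\gamma(p_i-1/s_i)$. Let $\Pi_i:(0,\infty)\to I_i$ be the nearest-point map. For $\sigma\in I_i$ and $p>0$,

$$\sigma=\Pi_i(1/p)\iff(p-1/\sigma)(y-\sigma)\ge0\ \text{ for all }y\in I_i.\tag{3}$$

A superscript $k$ denotes a value after $k$ steps, and a star denotes a value at the minimizer of $F$.

**Lemma 1.** *$F$ has a unique minimizer $s^*$ in $\Omega$. It satisfies $s_i^*=\Pi_i(1/p_i^*)$, and $A^*=A(s^*)$, $\xi_i^*=1/s_i^*$ is the unique solution of (1). The gap $G(s)=F(s)-F(s^*)$ satisfies*

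$$G(s)=D(A^*,A(s))+\gamma\sum_id(s_i/s_i^*)+\gamma\sum_i(p_i^*-1/s_i^*)(s_i-s_i^*),\tag{4}$$

*and every term on the right is nonnegative.*

*Proof.* The convex set $\Omega$ contains $s^0$. It is bounded, because $\gamma s_iv_iv_i^T\preceq P(0)$ on $\Omega$. The function $F$ is strictly convex, and it tends to $+\infty$ when $P(s)$ approaches a singular matrix or some $s_i\to0$. Hence it has a unique minimizer. By (3), the first-order condition is $s_i^*=\Pi_i(1/p_i^*)$.

This condition gives $\delta_i(p_i^*-\xi_i^*)\le0$, with equality if $s_i^*\ne s_i^0$. So the KKT conditions of the strictly convex problem (1) hold with multipliers $\gamma\delta_i(s_i^0-s_i^*)\ge0$. Identity (4) follows from $\operatorname{tr}(A^*P(s))-n=-\gamma\sum_ip_i^*(s_i-s_i^*)$. The terms of its last sum are nonnegative by (3). □

We write $G_k=G(s^k)$. We have $d(x)\ge(x-1)^2/8$ on $(0,2]$ and $d(x)>1/8$ for $x>2$. Therefore (4) gives, for $0<\eta\le1$,

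$$G_k\le\eta^2/8\ \Longrightarrow\ (1-\eta)A^k\preceq A^*\preceq(1+\eta)A^k\ \text{ and }\ |\xi_i^*/\xi_i^k-1|\le\eta\ \text{ for all }i.\tag{5}$$

Thus the gap controls the relative error of every learned distance, including distances between unseen points.

We shall often use $\omega(x)=d(e^{-x})=x-1+e^{-x}$ for $x\ge0$. It is increasing and convex with $\omega(0)=0$, hence superadditive. Its derivative is concave and vanishes at $0$. These facts give

$$\omega(ax)\le a\max\{1,a\}\,\omega(x)\qquad(a,x\ge0).\tag{6}$$

**Lemma 2.** *The iteration preserves the relations $s\in\Omega$, $A=A(s)$ and $\lambda_j=\gamma\delta_j(s_j^0-s_j)$. A step on $i$ leads to the minimizer $s^+$ of $F$ along coordinate $i$ in $\Omega$. Put*

$$\theta_i=|P(s)|/|P(s^+)|,\qquad x=|\log\theta_i|,\qquad\Delta_i=F(s)-F(s^+),$$

*and write $p_i=p_i(s)$, $p_i^+=p_i(s^+)$. Then*

$$s_i^+=\Pi_i(cs_i+b/p_i)=\Pi_i(1/p_i^+),\qquad p_i^+=\theta_ip_i,\qquad1/\theta_i=1-\gamma p_i(s_i^+-s_i),\tag{7}$$

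$$\Delta_i\ge d(\theta_i)\ge\omega(x),\qquad\Delta_i\ge x-c\log(1+x/c)\ge\frac c2\,\omega(x/c).\tag{8}$$

*Proof.* Along coordinate $i$, the function $F$ equals $-\log(1-\gamma p_i(y-s_i))-\gamma\log y$ up to a constant. Its stationary point is $y=cs_i+b/p_i$, so the constrained minimizer is $\Pi_i(cs_i+b/p_i)$. This equals $s_i+\delta_i\alpha/\gamma$, the value produced by (2). Hence $P(s^+)=P(s)-\delta_i\alpha v_iv_i^T$. The invariants and (7) follow from the Sherman–Morrison formula, the rank-one determinant formula, and the first-order condition at $s^+$.

By (7), and by (3) with $y=s_i$,

$$\frac{\theta_i-1}{\gamma}=p_i^+(s_i^+-s_i)\le1-\frac{s_i}{s_i^+}<1.$$

Consequently

$$\Delta_i=-\log\theta_i-\gamma\log\frac{s_i}{s_i^+}\ge\psi(\theta_i),\qquad\psi(\theta):=-\log\theta-\gamma\log\Bigl(1-\frac{\theta-1}\gamma\Bigr).$$

The first chain in (8) follows from $\psi\ge d$ and $d(e^x)\ge d(e^{-x})$. For the second, note that

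$$\frac{d}{dy}\psi(e^y)=\frac{(1+\gamma)(e^y-1)}{1+\gamma-e^y}$$

has the sign of $y$. For $0<y<\log(1+\gamma)$ it is at least $y/c$. For $y<0$ its absolute value is $w/(w+c)$, where $w=e^{|y|}-1\ge|y|$. In both cases the absolute value is at least

$$\frac{|y|}{|y|+c}\ge\frac12\min\{1,|y|/c\}\ge\frac12\bigl(1-e^{-|y|/c}\bigr).$$

Integrating from $y=0$ finishes the proof. □

## 3 Mathematical Analysis of the Convergence Rate

The analysis has four parts. We first show that visiting all constraints contracts the gap by a factor independent of the data. We then show that visiting them twice removes all dependence on the initial gap. The third part sharpens the rate of the cyclic order, and the fourth treats greedy and random orders.

### 3.1 Contraction of the gap

For $q,\sigma>0$ let $h_i(q,\sigma)=q(\sigma-s_i^*)+\log(s_i^*/\sigma)$.

**Lemma 3.** *For every $s\in\Omega$ and every $B\succ0$,*

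$$G(s)\le D(B,A(s))+\gamma\sum_ih_i(v_i^TBv_i,\,s_i).$$

*Moreover, if $\sigma=\Pi_i(1/p)$, then $h_i(q,\sigma)\le d(q/p)$.*

*Proof.* Expanding the definitions shows that the right side of the first inequality equals $G(s)+D(B,A^*)$, which is at least $G(s)$. For the second claim put $r=q/p$ and $z=s_i^*/\sigma$. By (3), $p(\sigma-s_i^*)\le1-z$. Thus $h_i(q,\sigma)\le r(1-z)+\log z=d(r)-d(rz)\le d(r)$. □

The natural choice $B=A(s)$ is too expensive, since $d(e^x)$ grows exponentially in $x$ while $d(e^{-x})$ grows only linearly. We choose instead a matrix that lies below all recent iterates.

**Lemma 4.** *Consider steps $k_0+1,\dots,k_1$. Let $x_k=\bigl|\log(|P^k|/|P^{k-1}|)\bigr|$, and let $S$ be the sum of the $x_k$ over these steps. There is $B\succ0$ such that, for all $k_0\le k\le k_1$,*

$$e^{-S}A^k\preceq B\preceq A^k\qquad\text{and}\qquad D(B,A^k)\le\omega(S).$$

*Proof.* Each increment $P^k-P^{k-1}$ has the form $\pm ww^T$. Start from $Q_{k_0}=P^{k_0}$. Put $Q_k=Q_{k-1}+ww^T$ when the sign is positive, and $Q_k=Q_{k-1}$ otherwise. By induction $Q_k\succeq P^k$. At a positive step,

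$$\frac{|Q_k|}{|Q_{k-1}|}=1+w^TQ_{k-1}^{-1}w\le1+w^TA^{k-1}w=e^{x_k}.$$

So $\log|Q_{k_1}|-\log|P^{k_0}|$ is at most the sum of the $x_j$ over positive steps. Also, $\log|P^{k_0}|-\log|P^k|$ is at most their sum over negative steps.

Take $B=Q_{k_1}^{-1}$. For each $k$, the eigenvalues of $BP^k$ are then $e^{-y_1},\dots,e^{-y_n}$ with $y_j\ge0$ and $\sum_jy_j\le S$. This gives the matrix inequalities. Superadditivity gives $D(B,A^k)=\sum_j\omega(y_j)\le\omega(S)$. □

**Theorem 1.** *If steps $k+1,\dots,k+L$ visit every constraint, then*

$$G_{k+L}\le\frac{K_L}{1+K_L}\,G_k,\qquad K_L=2(1+\gamma m)\max\{1,cL\}.$$

*Proof.* Take $B$ and $S$ from Lemma 4 for these steps. Let $\tau_i$ be the last of them that visits $i$. By (7), $s_i^{k+L}=\Pi_i(1/p_i^{\tau_i})$. By Lemma 4, $v_i^TBv_i/p_i^{\tau_i}\in[e^{-S},1]$. Lemma 3 therefore gives

$$G_{k+L}\le(1+\gamma m)\,\omega(S).$$

Now use (6) with $a=cL$, then Jensen's inequality, and then (8):

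$$\omega(S)\le cL\max\{1,cL\}\cdot\frac1L\sum_{j=k+1}^{k+L}\omega(x_j/c)\le2\max\{1,cL\}\,(G_k-G_{k+L}).$$

Hence $G_{k+L}\le K_L(G_k-G_{k+L})$, which is the claim. □

### 3.2 Independence of the initial gap

The initial gap $G_0$ can be arbitrarily large for fixed $m$ and $\gamma$. The next lemma shows that this does not affect the complexity.

**Lemma 5.** *Suppose that steps $1,\dots,T_1$ visit every constraint, and so do steps $T_1+1,\dots,T$. Then*

$$G_T\le(1+\gamma m)\,T\log(1+\gamma).$$

*Proof.* Let $a_i=\inf I_i$ and $\bar P=P(a)$, so that $P(s)\preceq\bar P$ on $\Omega$. Let $V_k$ be the set of constraints visited in the first $k$ steps, and put

$$W_k=P^k+\gamma\sum_{j\in V_k}(s_j^k-a_j)v_jv_j^T .$$

Then $W_0=P^0$, and $W_k=\bar P$ for $k\ge T_1$.

*Step I: we show that $|W_k|/|P^k|\le(1+\gamma)^k$.* Suppose that step $k$ visits $i$, and set

$$R=P^k+\gamma(s_i^k-a_i)v_iv_i^T=P^{k-1}+\gamma(s_i^{k-1}-a_i)v_iv_i^T\succeq P^{k-1}.$$

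By (7), either $s_i^k=a_i$ or $s_i^kp_i^k\le1$. In both cases

$$|R|/|P^k|=1+\gamma(s_i^k-a_i)p_i^k\le1+\gamma.$$

Let $N=W_k-R\succeq0$, the contribution of $V_k\setminus\{i\}$. These coordinates do not change in step $k$, so $W_{k-1}\succeq P^{k-1}+N$. The ratio $|X+N|/|X|=|I+N^{1/2}X^{-1}N^{1/2}|$ is nonincreasing in $X\succ0$. Therefore

$$\frac{|W_k|}{|P^k|}\le(1+\gamma)\frac{|R+N|}{|R|}\le(1+\gamma)\frac{|P^{k-1}+N|}{|P^{k-1}|}\le(1+\gamma)\frac{|W_{k-1}|}{|P^{k-1}|},$$

and the claim follows by induction.

*Step II: we bound the gap.* Put $M=(1+\gamma)^T$. For $T_1\le k\le T$ we have $P^k\preceq\bar P$ and $|\bar P|\le M|P^k|$. Hence $P^*\preceq\bar P\preceq MP^k$, and so $1/p_i^*\le M/p_i^k$.

Take for $k$ the last visit to $i$ up to time $T$. The map $\Pi_i$ is nondecreasing and satisfies $\Pi_i(My)\le M\Pi_i(y)$. Thus $s_i^*\le Ms_i^k=Ms_i^T$. It follows that

$$G_T=\log\frac{|P^*|}{|P^T|}+\gamma\sum_i\log\frac{s_i^*}{s_i^T}\le(1+\gamma m)\log M.\qquad\square$$

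**Theorem 2.** *Divide the steps into consecutive blocks of length $L$, and suppose that every block visits every constraint. Then, for every instance of (1) and every $t\ge2$,*

$$D(A^*,A^{tL})+\gamma\sum_id(\xi_i^*/\xi_i^{tL})\le G_{tL}\le2L(1+\gamma m)\log(1+\gamma)\,\exp\Bigl(-\frac{t-2}{1+K_L}\Bigr).$$

*In particular, for $0<\varepsilon\le\Gamma$, the gap is at most $\varepsilon$ after $2+\lceil(1+K_m)\log(\Gamma/\varepsilon)\rceil$ sweeps. The order may change from sweep to sweep.*

*Proof.* The first inequality follows from (4). For the second, apply Lemma 5 to the first two blocks and Theorem 1 to each later block. □

Let $m\ge2$. If $cm\ge1$, then $\gamma m\ge1$ and $K_m\le4\gamma cm^2$. If $cm<1$, then $\gamma m<2$ and $K_m\le6$. Since $\sin(\pi/m)\le\pi/m$, we obtain

$$K_m\le\max\{6,\,4\gamma cm^2\}\le\max\{6,\,16\pi^2\Lambda\}.\tag{9}$$

### 3.3 Asymptotic rate of the cyclic order

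We now visit the constraints in the fixed order $1,\dots,m$ and remove the factor $16\pi^2$ in (9) from the asymptotic rate. The tool is the discrete Wirtinger inequality [5]. It states that if $C_0,\dots,C_m$ are points of a Euclidean space with $C_0=C_m$, and $\bar C=\frac1m\sum_{i=1}^mC_i$, then

$$4\sin^2(\pi/m)\sum_{i=1}^m\|C_i-\bar C\|^2\le\sum_{i=1}^m\|C_i-C_{i-1}\|^2.\tag{10}$$

Strict complementarity is not assumed, so the iteration need not be differentiable at $s^*$.

**Theorem 3.** *For every instance with $m\ge2$, the cyclic order satisfies*

$$\limsup_{t\to\infty}G_{tm}^{1/t}\le1-\frac1{1+\Lambda'},\qquad\Lambda'=\Lambda+5cm+\sqrt{\gamma m}.$$

*Proof.* Write $g_t=G_{tm}$. We may assume $g_t>0$ for all $t$. In this proof, constants in $O(\cdot)$ may depend on the instance, and matrices carry the Frobenius inner product.

*Step I: local coordinates.* By Theorem 2, $s^k\to s^*$. If $p_i^*s_i^*\ne1$, then $1/p_i^*\notin I_i$, so $\Pi_i$ is constant near $1/p_i^*$. By (7), $s_i^k=s_i^*$ for all large $k$. We consider only such late iterates. Define

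$$e_i=\frac{s_i}{s_i^*}-1,\qquad U_i=\frac{(A^*)^{1/2}v_iv_i^T(A^*)^{1/2}}{p_i^*},\qquad E=(A^*)^{1/2}P(s)(A^*)^{1/2}-I.$$

Then $\|U_i\|=\operatorname{tr}U_i=1$. Since $e_i\ne0$ implies $p_i^*s_i^*=1$, we have $E=-\gamma\sum_ie_iU_i$, and the last sum in (4) vanishes. Thus

$$G=\tfrac12\|E\|^2+\tfrac\gamma2\|e\|^2+O(G^{3/2}).\tag{11}$$

Fix a late sweep $t$. Let $e'$ and $e$ be the error vectors at its start and end, and let $E_i$ be the value of $E$ after $i$ of its steps. Put

$$X_i=E_i-E_{i-1}=-\gamma(e_i-e_i')U_i,\qquad V=\sum_i\|X_i\|^2,\qquad S=\sqrt{mV}.$$

The quantities $e,e',E_i,X_i$ are all $O(g_{t-1}^{1/2})$. By (7), the $i$-th step of the sweep has $|\log\theta_i|=\|X_i\|+O(g_{t-1})$. Since $x-c\log(1+x/c)=x^2/(2c)+O(x^3)$, inequality (8) yields

$$V\le2c\,(g_{t-1}-g_t)+O(g_{t-1}^{3/2}).\tag{12}$$

Immediately after that step,

$$p_i/p_i^*=\langle U_i,(I+E_i)^{-1}\rangle=1-\langle U_i,E_i\rangle+O(g_{t-1}).$$

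Condition (3) with $y=s_i^*$ gives $e_i\bigl(p_i/p_i^*-1/(1+e_i)\bigr)\le0$. Hence

$$e_i^2\le e_i\langle U_i,E_i\rangle+O(g_{t-1}^{3/2}).\tag{13}$$

*Step II: closing the path.* Let $Y=E_m-E_0$ and $C_i=E_i+(1-i/m)Y$. Then $C_0=C_m=E_m$. The increments $C_i-C_{i-1}=X_i-Y/m$ are the $X_i$ minus their mean, so their squared norms sum to at most $V$. The closed polygon therefore has length at most $S$, and $\|\bar C-E_m\|\le S/2$.

Put $Z_t=\gamma\sum_i(1-i/m)e_iU_i$ and $H_t=\langle Z_t,E_m\rangle$, both evaluated at the end of sweep $t$. Multiplying (13) by $\gamma$ and summing gives

$$\gamma\|e\|^2\le\gamma\sum_ie_i\langle U_i,C_i-\bar C\rangle-\langle E_m,\bar C\rangle-\langle Z_t,Y\rangle+O(g_{t-1}^{3/2}).$$

By (10), the first term on the right is at most $\frac\gamma2\|e\|^2+\frac{\Lambda}{2c}V$. The second is at most $-\|E_m\|^2+\frac12S\|E_m\|$. For the third, observe that $Z_t-Z_{t-1}=-\sum_i(1-i/m)X_i$ and $Y$ both have norm at most $S$. Hence

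$$-\langle Z_t,Y\rangle=H_{t-1}-H_t+\langle Z_t-Z_{t-1},E_0\rangle\le H_{t-1}-H_t+S\|E_m\|+S^2.$$

Use $\frac32S\|E_m\|\le\frac12\|E_m\|^2+\frac98S^2$, and then (11) and (12). The result is

$$g_t\le\bigl(\Lambda+\tfrac{17}4cm\bigr)(g_{t-1}-g_t)+H_{t-1}-H_t+O(g_{t-1}^{3/2}).\tag{14}$$

*Step III: summation.* By (11),

$$|H_t|\le\gamma\sqrt m\,\|e\|\,\|E_m\|\le\sqrt{\gamma m}\,g_t+O(g_t^{3/2}).$$

By Theorem 1, $\sum_{t\ge T}g_t^{3/2}=O(g_T^{3/2})$. Summing (14) over $t>T$ therefore shows that $R_T:=\sum_{t>T}g_t\le\Lambda'g_T$ for all large $T$. Since $g_T=R_{T-1}-R_T$, this means $R_T\le\frac{\Lambda'}{1+\Lambda'}R_{T-1}$. The theorem follows from $g_{T+1}\le R_T$. □

### 3.4 Greedy and random orders

For $s\in\Omega$, let $\theta_i$ and $\Delta_i$ refer to the step on $i$ taken from $s$, as in Lemma 2. Comparing the gap with the gains of all possible coordinate steps is a familiar idea in dual coordinate ascent [15]. Here the comparison can be made without any constant that depends on the data.

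**Lemma 6.** *For every $s\in\Omega$,*

$$G(s)\le(5+4\gamma)\,m\max_i\Delta_i .$$

*If $G(s)\le1/6$, then also $G(s)\le(3+2\gamma)\sum_i\Delta_i$.*

*Proof.* Write $A=A(s)$, and let $J$ be the orthogonal projector onto the span of the vectors $A^{1/2}v_i$. For $\theta>0$ put $B=A^{1/2}(I+(\theta-1)J)A^{1/2}$. Then $v_i^TBv_i=\theta p_i$ and $D(B,A)\le m\,d(\theta)$. By (7) and the second part of Lemma 3,

$$\begin{aligned}\gamma h_i(\theta p_i,s_i)&=\gamma\theta p_i(s_i-s_i^+)+\gamma\log(s_i^+/s_i)+\gamma h_i(\theta p_i,s_i^+)\\&\le\theta(1/\theta_i-1)+\Delta_i+\log\theta_i+\gamma d(\theta/\theta_i)\\&=\Delta_i+(1+\gamma)d(\theta/\theta_i)-d(\theta).\end{aligned}$$

The first part of Lemma 3 now gives

$$G(s)\le\sum_i\Delta_i+(1+\gamma)\sum_id(\theta/\theta_i)\qquad\text{for every }\theta>0.\tag{15}$$

Choose $\theta=\min_j\theta_j$. By (6) and (8),

$$d(\theta/\theta_i)\le\omega\bigl(2\max_j|\log\theta_j|\bigr)\le4\max_j\Delta_j,$$

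which proves the first claim.

If $G(s)\le1/6$, then $d(\theta_i)\le\Delta_i\le1/6<d(1/2)$, so $\theta_i>1/2$. The function $2d(y)-d(1/y)$ vanishes at $1$ and has derivative $(y-1)(2y-1)/y^2$, so it is nonnegative on $[1/2,\infty)$. Thus $d(1/\theta_i)\le2\Delta_i$, and (15) with $\theta=1$ proves the second claim. □

The *greedy* rule picks an index that maximizes $\Delta_i$. By (7), $\Delta_i$ is an explicit function of $p_i$ and $s_i$. All the $p_j$ can be updated after a step in $O(n^2+mn)$ operations.

**Theorem 4.** *The following hold for every instance of (1).*

*(a) If two sweeps are followed by $k$ greedy steps, then*

$$G_{2m+k}\le\Gamma\exp\Bigl(-\frac{k}{(5+4\gamma)m}\Bigr).$$

*(b) Suppose that the indices are independent and uniform, and let $0<\varepsilon\le1/6$. The expected number of steps until $G_k\le\varepsilon$ is at most*

$$2m\log(em)+(5+4\gamma)m^2\bigl[2+\log\bigl(1+6\Gamma\log(em)\bigr)\bigr]+(3+2\gamma)m\bigl[2+\log(1/\varepsilon)\bigr].$$

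*Proof.* Part (a) follows from Lemmas 5 and 6.

For (b), we use an elementary fact. Suppose that a nonnegative nonincreasing random sequence satisfies $\mathbb EY_k\le g(1-\rho)^k$ with $0<\rho<1$. Then the expected time until $Y_k\le a$ is

$$\sum_{k\ge0}\Pr(Y_k>a)\le\sum_{k\ge0}\min\{1,(g/a)(1-\rho)^k\}\le\frac{2+\max\{0,\log(g/a)\}}{\rho}.$$

Let $T$ be the first time at which two successive blocks, each visiting every constraint, have been completed. The coupon collector bound gives $\mathbb ET\le2m\log(em)$. Lemma 5 then gives $\mathbb EG_T\le\Gamma\log(em)$.

A random step gains $\frac1m\sum_i\Delta_i$ in expectation. Conditionally on the state at time $T$, Lemma 6 lets us apply the fact with $g=G_T$, $a=1/6$ and $1/\rho=(5+4\gamma)m^2$. By concavity of $\log(1+6g)$, this phase contributes at most the second term. Once the gap is at most $1/6$, it stays so. The fact then applies with $g=1/6$, $a=\varepsilon$ and $1/\rho=(3+2\gamma)m$, which gives the third term. □

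## 4 Worst-Case Examples

We give two examples that can be analyzed exactly. Both use the identity prior, a single threshold and the standard initialization.

### 4.1 Points on a line

Take the points $0,1,\dots,m\in\mathbb R$ and declare consecutive points similar. Thus $n=1$ and $v_i=\delta_i=1$. Let $A_0=1$ and $\xi_{0,i}=1/2$, so that initially $P=1$ and $s_i=2$.

By (7), as long as $P$ and all $s_i$ lie in $[1,2]$, the map $\Pi_i$ has no effect, and a step on $i$ is

$$P^+=s_i^+=bP+cs_i.\tag{16}$$

So these numbers stay in $[1,2]$ forever. At the solution they all equal $z=(1+2\gamma m)/(1+\gamma m)$. The last sum in (4) vanishes, so here the gap equals the primal divergence in Theorem 2. The function $y\mapsto d(y/z)$ has second derivative at least $1/4$ on $[1,2]$, whence

$$G\ge\frac18\Bigl((P-z)^2+\gamma\sum_i(s_i-z)^2\Bigr).\tag{17}$$

After eliminating $P$, recursion (16) is the Gauss–Seidel method for the matrix with unit diagonal and all other entries equal to $c$. Sun and Ye [16] used this matrix and its characteristic roots to show that cyclic coordinate descent can be slow. We follow their idea, but need an estimate valid for finite $m$ and $\gamma$ and for the prescribed starting point.

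**Lemma 7.** *If $\Lambda>1$, the equation $\mu^{m-1}(\mu-b)=c$ has a root $\mu\ne1$ with $1-1/\Lambda\le|\mu|^{2m}\le1$.*

*Proof.* Write $\mu=\rho e^{\mathrm i\varphi}$ with $0\le\varphi\le2\pi/m$. Since $\gamma=c/b$, we have $4b\sin^2(\varphi/2)\le c^2/\Lambda$. The function

$$f(\rho)=|\mu^{m-1}(\mu-b)|^2=\rho^{2m-2}\bigl((\rho-b)^2+4\rho b\sin^2(\varphi/2)\bigr)$$

is strictly increasing on $[b,1]$, and $f(b)<c^2\le f(1)$. So $f(\rho)=c^2$ has a unique solution $\rho(\varphi)\in(b,1]$, which is continuous in $\varphi$.

Along this curve, $\arg(\mu-b)\in[\varphi,\pi]$ is continuous. The sum $(m-1)\varphi+\arg(\mu-b)$ is $0$ at $\varphi=0$ and at least $2\pi$ at $\varphi=2\pi/m$. It therefore equals $2\pi$ for some $\varphi>0$, which gives a root $\mu\ne1$. Finally, $0\le\rho-b\le c\rho$ gives $c^2=f(\rho)\le c^2\rho^{2m}+c^2/\Lambda$. □

**Theorem 5.** *If $\Lambda>1$, the cyclic order on this example satisfies*

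$$G_{tm}\ge\frac{(1-1/\Lambda)^{t+1}}{8(1+\gamma m)}\qquad\text{for all }t\ge0.$$

*Proof.* At any time, let $y_1,\dots,y_m$ list the $s_i$ in the order in which they will next be visited. With $\mu$ from Lemma 7, put

$$\Phi=P+\gamma\sum_{j=1}^m\mu^{1-j}y_j.$$

A step maps $(P;y_1,\dots,y_m)$ to $(w;y_2,\dots,y_m,w)$, where $w=b(P+\gamma y_1)$. Since $b+c\mu^{1-m}=\mu$, this linear map multiplies $\Phi$ by $\mu$. It also fixes constant vectors, so $\Phi$ vanishes on them. In particular $\Phi=-1$ at the initial vector $(1;2,\dots,2)$.

After $t$ sweeps, subtract the constant vector with entries $z$, and apply the Cauchy–Schwarz inequality and (17):

$$|\mu|^{2tm}=|\Phi|^2\le(1+\gamma m)\,|\mu|^{-2m}\cdot8G_{tm}.$$

The claim follows from Lemma 7. □

**Corollary 1.** *Fix $m\ge2$ and $\gamma>0$, and use the cyclic order.*

*(a) Let $q^*$ be the supremum of $\limsup_tG_{tm}^{1/t}$ over all instances in all dimensions. Then*

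$$\Lambda\le\frac1{1-q^*}\le\Lambda+5cm+\sqrt{\gamma m}+1.$$

*For $\gamma m\ge2$, the right side is $\bigl(1+O((\gamma m)^{-1/2})\bigr)\Lambda$ with an absolute constant.*

*(b) If $\Lambda\ge2$ and $0<\varepsilon\le(8m(1+\gamma))^{-2}$, the worst-case number of sweeps needed to reach $G\le\varepsilon$ is*

$$\Theta\Bigl(\frac{\gamma^2m^2}{1+\gamma}\log\frac1\varepsilon\Bigr),$$

*with absolute constants.*

*Proof.* The inequalities in (a) follow from Theorems 3 and 5; the left one is trivial for $\Lambda\le1$. For the relative error, use $\Lambda\ge(\gamma m)(cm)/(4\pi^2)$, and note that $cm\ge1$ when $\gamma m\ge2$.

For (b), note that $\Lambda=\Theta(\gamma cm^2)$. Since $\Gamma\le1/\varepsilon$, the upper bound follows from Theorem 2 and (9). By Theorem 5, $G_{tm}\le\varepsilon$ forces

$$t+1\ge(\Lambda-1)\log\frac1{8(1+\gamma m)\varepsilon}\ge\frac\Lambda4\log\frac1\varepsilon>2.\qquad\square$$

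### 4.2 A lower bound for every order

Let $m=2n$, $A_0=I$, $\delta_i=1$ and $\xi_{0,i}=1/2$. Let $v_{2j-1}=v_{2j}$ be the $j$-th coordinate vector of $\mathbb R^n$.

**Theorem 6.** *On this example, every sequence of indices satisfies*

$$G_k\ge\frac{mc^2}{32\gamma}\exp\Bigl(-\frac{4k}{\gamma m}\Bigr)\qquad\text{for all }k\ge0.$$

*Proof.* The matrix $P$ stays diagonal. The iteration and the gap split into $n$ copies of the example of Section 4.1, each with two constraints.

Consider one copy. After its first step, (16) gives $|s_1-s_2|=b$. After any step, $P$ equals the coordinate just updated. Repeating that coordinate changes nothing, and visiting the other one multiplies $|s_1-s_2|$ by $c$. By (17), after $r\ge1$ steps the gap of this copy is at least

$$\frac\gamma{16}(s_1-s_2)^2\ge\frac{\gamma b^2c^{2r-2}}{16}=\frac{c^{2r}}{16\gamma}.$$

Since the gap is nonincreasing, it is at least $c^{2r+2}/(16\gamma)$ for every $r\ge0$. The step counts of the $m/2$ copies sum to $k$. Jensen's inequality and $c\ge e^{-1/\gamma}$ finish the proof. □

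For odd $m\ge3$, add one constraint in a new coordinate direction. The same bound then holds with $m-1$ in place of $m$.

Theorem 6 holds for each sequence of indices, so it covers adaptive and randomized rules. For $\gamma\ge1$ and $m\ge2$, every rule therefore needs $\Omega(\gamma m\log(1/\varepsilon))$ projections as $\varepsilon\to0$. This matches both parts of Theorem 4.

It also covers the case $\gamma\ge1$, $\Lambda<2$ left out of Corollary 1(b), in which $m$ and $\gamma$ are bounded by absolute constants. Hence the worst-case cyclic complexity is $\Theta(\gamma m^2\log(1/\varepsilon))$ sweeps for all $\gamma\ge1$, $m\ge2$ and sufficiently small $\varepsilon$.

## 5 Conclusion

The convergence theorem for ITML holds in a global, quantitative form that is uniform over all data. Two sweeps bring the gap below a number that depends only on $m$ and $\gamma$, and every sweep contracts it by an explicit factor. For the cyclic order we found the worst asymptotic rate, including its leading constant as $\gamma m\to\infty$. For $\gamma\ge1$, greedy and random selection reduce the worst-case number of projections at high accuracy by a factor of order $m$, and no order gains more. We have not determined whether the additive term of order $(1+\gamma)m^2\log(m(2+\gamma))$ in Theorem 4(b) is necessary.
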